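# Extreme $L^p$-quantiles of time series: Asymptotic normality without mixing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical $L^p$-quantiles at intermediate levels are known to be asymptotically normal for heavy-tailed, positively dependent, $\phi$-mixing data, provided that $\sum\sqrt{\phi(n)}<\infty$ and that the tail index satisfies $\gamma<1/[2(p-1)]$. We remove the mixing rate and the positive dependence, and we find the exact range of $\gamma$. Assume a left-tail moment of order $(2+\delta)(p-1)$ and, when $p<2$, a local regularity condition on the right tail. Then, for every stationary $\phi$-mixing sequence and every intermediate level, the estimator is asymptotically normal if and only if $\gamma\le 1/[2(p-1)]$. The same holds for $\rho$-mixing sequences, again with no rate, and for sequences that are strongly mixing faster than any power, under a moment bound on the number of exceedances in a block. The normalization may differ from the classical one, and we give conditions under which it does not. For smooth tails, or $p\ge2$, we also obtain confidence intervals that do not require it to be known.

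*Keywords:* asymptotic normality; expectiles; extreme values; heavy tails; $L^p$ optimization; mixing; tail risk

## 1. Introduction

Measuring the risk carried by a loss variable $X$ usually means locating a point far in its right tail. Quantiles and expectiles (Newey and Powell [17]) both do so by minimizing an asymmetric loss. They are the cases $p=1$ and $p=2$ of the $L^p$-quantiles of Chen [4],
$$q_\tau(p)=\arg\min_{q\in\mathbb R}\mathbb E\{\eta_\tau(X-q;p)-\eta_\tau(X;p)\},\qquad \eta_\tau(x;p)=|\tau-\mathbb 1_{\{x\le0\}}|\,|x|^p .$$
Their estimation in the far tail starts from the empirical version $\widehat q_{\tau_n}(p)$ at an intermediate level, that is, with $\tau_n\to1$ and $k=n(1-\tau_n)\to\infty$.

The basic result is Theorem 1 of Daouia, Girard and Stupfler [5]. It gives asymptotic normality at the rate $\sqrt k$ for a heavy right tail of index $\gamma<1/[2(p-1)]$. The data must be $\phi$-mixing with $\sum\sqrt{\phi(n)}<\infty$ and have positive quadrant dependent pairs, and the tail must satisfy a refinement of regular variation. For $p=2$ and $\gamma<1/2$, Davison, Padoan and Stupfler [7] treat $\beta$-mixing series. Daouia, Padoan and Stupfler [6] treat expectiles of strongly mixing series with short tails. Both of these papers assume a mixing rate, together with block-size conditions that tie $\tau_n$ to that rate.

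We show that $\phi$-mixing alone is enough. Under the left-tail moment condition of [5], and a local regularity condition when $p<2$, the estimator is asymptotically normal at every intermediate level if $\gamma\le1/[2(p-1)]$ (Theorem 1). For larger $\gamma$, no normalization makes it so (Theorem 3). Both theorems extend to $\rho$-mixing sequences with no rate, and to rapidly strongly mixing sequences, if exceedance counts have a bounded moment of some order above 2. In the normal range the rate of convergence is $k^{1/2+o(1)}$. Theorem 2 gives conditions for the rate $\sqrt k$ and identifies the variance. Our framework contains that of [5]. It overlaps with that of [7] without containing it, since [7] also allows polynomial $\beta$-mixing rates.

For one fixed stationary sequence, central limit theorems without mixing rates go back to Ibragimov [11], whose doubling argument we use; see Matsui [16] for recent refinements. Peligrad [18] treats $\phi$-mixing sequences with tails of index $-2$, and Bradley [1] treats infinite variance under a $\rho$-mixing rate. Thresholded sums are studied by Bradley and Jurek [3], and Utev [21] gives a Lindeberg-type theorem for $\phi$-mixing arrays. The difficulty here is that the summands change with $n$, so their sum needs a lower variance bound that is uniform in $n$. This is where [5] uses positive dependence. We obtain the bound from the rarity of exceedances in blocks of length about $n/k$, and then double the blocks only about $\log_2k$ times. Slow mixing therefore costs a factor $k^{o(1)}$ rather than $n^{o(1)}$, which is why $k$ may grow arbitrarily slowly.

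Section 2 concerns population $L^p$-quantiles and Section 3 their estimation. Section 4 gives examples on the role of the assumptions. Auxiliary results and proofs are in Appendices A and B.

## 2. Extremal population $L^p$-quantiles

Let $\overline F$ be the survival function of $X$, let $U(t)=\inf\{x:\overline F(x)\le1/t\}$, and let $X_-=\max(-X,0)$. We use the tail conditions of [5].

$\mathcal C_1(\gamma)$ The function $\overline F$ is regularly varying with index $-1/\gamma<0$.

$\mathcal H_1(\gamma)$ For large $x$, $\overline F(x)=x^{-1/\gamma}c(x)\exp\int_{x_0}^x\Delta(t)t^{-1}dt$, where $\Delta(x)\to0$, $c$ is differentiable, $c(x)\to c_\infty>0$ and $xc'(x)\to0$.

$\mathcal C_2(\gamma,\varrho,A)$ For some $\varrho\le0$ and some function $A\to0$ of constant sign,
$$\lim_{t\to\infty}\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma}}{A(1/\overline F(t))}=x^{-1/\gamma}\,\frac{x^{\varrho/\gamma}-1}{\gamma\varrho},\qquad x>0,$$
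where the right-hand side is defined by continuity at $\varrho=0$.

Fix $p>1$ and put
$$\kappa=p-1,\qquad \nu=\frac1{\gamma\kappa},\qquad g(y)=(y-1)_+^\kappa,\qquad h(y)=(1-y)_+^\kappa .$$
The critical value $\gamma=1/[2(p-1)]$ corresponds to $\nu=2$. Following Jones [14], we view $q_\tau(p)$ as the solution of $\overline G(v)=1-\tau$, where
$$\overline G(v)=\mathbb E(X-v)_+^\kappa\big/\mathbb E|X-v|^\kappa .$$
This function is continuous and nonincreasing, and strictly decreasing for large $v$. Given $\tau_n\to1$ and a positive sequence $s_n\to0$, our local regularity condition is:

$\mathcal R(s_n)$ Either $p\ge2$, or $\mathcal H_1(\gamma)$ holds, or $\mathcal C_2(\gamma,\varrho,A)$ holds with $A(1/(1-\tau_n))=O(s_n)$.

**Proposition 1.** *Assume $\mathcal C_1(\gamma)$ with $\nu>1$, and $\mathbb EX_-^\kappa<\infty$.*

(i) *As $v\to\infty$, $\overline G(v)\sim b\,\overline F(v)$, where $b=\kappa B(\kappa,1/\gamma-\kappa)$ and $B$ is the Beta function.*

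(ii) *There is $c>0$ such that $\overline G(v(1+d))\le(1-cd)\overline G(v)$ for all large $v$ and all $d\in[0,1/2]$.*

(iii) *Under $\mathcal R(s_n)$, if $d_n=O(s_n)$, then $\overline G(q_{\tau_n}(p)(1+d_n))=(1-\tau_n)(1-d_n/\gamma+o(s_n))$.*

Part (i) is Proposition 1 of [5].

## 3. Estimation of high $L^p$-quantiles

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with the marginal law of $X$. Denote by $\alpha(\ell)$, $\rho(\ell)$ and $\phi(\ell)$ the usual mixing coefficients between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge\ell)$. They satisfy $4\alpha\le\rho\le2\sqrt\phi$; see Bradley [2]. We call the sequence *rapidly $\alpha$-mixing* if $\alpha(\ell)=O(\ell^{-c})$ for every $c>0$. Let $N(v)$ be the number of indices $1\le t\le1/\overline F(v)$ with $X_t>v$, so that $\mathbb EN(v)\le1$. Our dependence condition is:

$\mathcal S$ Either $\rho(\ell)\to0$ or the sequence is rapidly $\alpha$-mixing. Moreover, $\limsup_{v\to\infty}\mathbb EN(v)^r<\infty$ for some $r>2$.

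To identify the variance, and only for that, we also use the anticlustering condition:

$\mathcal A$ $\quad\displaystyle\lim_{m\to\infty}\limsup_{\varepsilon\downarrow0}\limsup_{v\to\infty}\mathbb P\Big(\max_{m\le t\le\varepsilon/\overline F(v)}X_t>v\,\Big|\,X_0>v\Big)=0.$

**Proposition 2.** *Conditions $\mathcal S$ and $\mathcal A$ hold in each of the following cases:*

(i) *$\phi(\ell)\to0$, at any rate;*

(ii) *$\sum_j\rho(2^j)^\theta<\infty$ for some $\theta\in(0,1)$;*

(iii) *the sequence is rapidly $\alpha$-mixing, and $\mathbb P(X_t>v\mid X_0>v)\le c_t+C\overline F(v)$ for all large $v$ and all $t\ge1$, where $c_t\ge0$ and $\sum_t t\,c_t<\infty$.*

Case (ii) covers $\rho(\ell)=O((\log\ell)^{-1-\varepsilon})$. The bound in (iii) is of the kind that Drees [10] uses for linear processes and stochastic recurrence equations, with a stronger summability requirement.

### 3.1. Intermediate levels

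The estimator $\widehat q_{\tau_n}(p)$ minimizes $q\mapsto\sum_{t=1}^n\eta_{\tau_n}(X_t-q;p)$. Write
$$\omega=1-\tau_n,\qquad k=n\omega,\qquad u=q_{\tau_n}(p),\qquad a_n=(U(n)/u)^\kappa,$$
and define the score $\psi_n(x)=\tau_ng(x/u)-\omega h(x/u)$. The normalization is $s_n=\sigma_n/k$, where
$$\sigma_n^2=\begin{cases}\operatorname{Var}\sum_{t=1}^n\psi_n(X_t)&\text{if }\nu>2,\\ \operatorname{Var}\sum_{t=1}^n\min(\psi_n(X_t),\tau_na_n)&\text{if }\nu=2,\\ a_n^2&\text{if }1<\nu<2.\end{cases}$$

**Theorem 1.** *Assume that $p>1$ and:*

- *condition $\mathcal S$ holds, as it does for every $\phi$-mixing sequence;*
- *$\mathbb EX_-^{(2+\delta)(p-1)}<\infty$ for some $\delta>0$;*
- *$\overline F$ satisfies $\mathcal C_1(\gamma)$ with $\gamma\le1/[2(p-1)]$;*
- *$\tau_n\to1$ and $n(1-\tau_n)\to\infty$.*

*Then $s_n=k^{-1/2+o(1)}$, $\widehat q_{\tau_n}(p)/q_{\tau_n}(p)-1=O_{\mathbb P}(s_n)$, and*
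$$\frac1{s_n}\left(1-\frac{\overline G(\widehat q_{\tau_n}(p))}{1-\tau_n}\right)\xrightarrow{d}\mathcal N(0,1).\tag{1}$$
*If also $\mathcal R(s_n)$ holds, then*
$$\frac1{s_n}\left(\frac{\widehat q_{\tau_n}(p)}{q_{\tau_n}(p)}-1\right)\xrightarrow{d}\mathcal N(0,\gamma^2).\tag{2}$$

Statement (1) concerns the level actually attained by the estimator, and needs only first-order regular variation. So does (2) when $p\ge2$.

We next ask when the rate is exactly $\sqrt k$. For $\nu>2$, let
$$V(\gamma;p)=\frac{2B(2\kappa,1/\gamma-2\kappa)}{B(\kappa,1/\gamma-\kappa)}=\frac{\Gamma(2p-1)\Gamma(\gamma^{-1}-2p+2)}{\Gamma(p)\Gamma(\gamma^{-1}-p+1)}.$$

**Theorem 2.** *Assume the four conditions of Theorem 1, with $\gamma<1/[2(p-1)]$, and one of the following:*

- *the sequence is rapidly $\alpha$-mixing;*
- *$\sum_j\rho(2^j)<\infty$;*
- *$\rho(\lfloor\omega^{-1/5}\rfloor)\log k\to0$.*

*Then $V(\gamma;p)\le\liminf ks_n^2\le\limsup ks_n^2<\infty$.*

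*Assume further that $\mathcal A$ holds and that, for each $t\ge1$, the law of $(X_0,(X_t)_+)/v$ given $X_0>v$ converges as $v\to\infty$ to the law of a pair $(\Upsilon_0,\Upsilon_t)$. Then*
$$ks_n^2\to V(\gamma;p)+\frac2b\sum_{t\ge1}\mathbb E[g(\Upsilon_0)g(\Upsilon_t)]<\infty.$$

Under the assumptions of [5, Theorem 1], we have $\sum\rho(\ell)<\infty$, so that $s_n\asymp k^{-1/2}$ and $\mathcal R(s_n)$ holds. We recover the limit $\mathcal N(0,\gamma^2V(\gamma;p)(1+\sigma^2))$ of that theorem, with $\sigma^2\ge0$, along any subsequence on which $ks_n^2$ converges. The inequality $\sigma^2\ge0$ thus needs no positive dependence. Example 3 shows that subsequences cannot be avoided without an assumption on joint tails.

The range of $\gamma$ in Theorem 1 is exact.

**Theorem 3.** *Assume the four conditions of Theorem 1, but with $1/[2(p-1)]<\gamma<1/(p-1)$. Then $s_n=k^{\gamma(p-1)-1+o(1)}$. The left-hand side of (1) is tight, and each of its weak limit points $Z$ satisfies $\liminf_{x\to\infty}x^\nu\,\mathbb P(Z>x)>0$.*

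*Under $\mathcal R(s_n)$, the same holds for the left-hand side of (2). In that case no affine normalization of $\widehat q_{\tau_n}(p)$ has a nondegenerate normal limit, even along a subsequence.*

Although $s_n$ is unknown, the device of Ibragimov and Müller [13] avoids estimating it. Fix $M\ge2$. Compute the estimator, at the same level $\tau_n$, on $M$ consecutive subsamples of size $\lfloor n/M\rfloor$. Let $\overline q_n$ and $\widehat{\mathrm{sd}}_n$ be the mean and the sample standard deviation of these $M$ values.

**Corollary 1.** *Assume the four conditions of Theorem 1, and either $p\ge2$ or $\mathcal H_1(\gamma)$. Then $\sqrt M(\overline q_n-q_{\tau_n}(p))/\widehat{\mathrm{sd}}_n$ converges in law to the Student distribution with $M-1$ degrees of freedom.*

### 3.2. Extreme levels

Let $t_n=(1-\tau_n)/(1-\tau_n')\to\infty$. The extrapolated estimator of [5] is $\widehat q^{\,W}_{\tau'_n}(p)=t_n^{\widehat\gamma_n}\widehat q_{\tau_n}(p)$, where $\widehat\gamma_n$ estimates $\gamma$.

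**Corollary 2.** *Assume the four conditions of Theorem 1. Suppose that $v_n(\widehat\gamma_n-\gamma)\xrightarrow{d}\zeta$, that $v_n/\log t_n\to\infty$, and that*
$$v_n\big\{s_n+\big|\log\big(t_n^\gamma q_{\tau_n}(p)/q_{\tau_n'}(p)\big)\big|\big\}=o(\log t_n).$$
*Then $(v_n/\log t_n)\big(\widehat q^{\,W}_{\tau'_n}(p)/q_{\tau'_n}(p)-1\big)\xrightarrow{d}\zeta$.*

If $v_n=\sqrt k$ and Theorem 2 applies, the requirement on $s_n$ is automatic.

## 4. Some examples

In these examples $\nu>2$.

**Example 1 (the rate need not be $\sqrt k$).** Let $(\xi_t)$ be a centered stationary Gaussian sequence with spectral density $\exp\sum_{j\ge2}\cos(jx)/(j\log j)$. The conjugate series $\sum\sin(jx)/(j\log j)$ is continuous, so $(\xi_t)$ is $\rho$-mixing by the Helson–Sarason theorem [12, Chapter V]. The density tends to infinity at 0, so $n^{-1}\operatorname{Var}\sum_{t\le n}\xi_t\to\infty$.

Put $X_t=(2+\operatorname{sign}\xi_t)Z_t$, where $(Z_t)$ is an i.i.d. Pareto sequence independent of $(\xi_t)$. This sequence is $\rho$-mixing and satisfies $\mathcal H_1(\gamma)$. It satisfies $\mathcal S$ because $X_t\le3Z_t$. Conditioning on $(\xi_t)$ and then projecting on the first Hermite polynomial gives
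$$\sigma_n^2\ge c\,\omega^2\operatorname{Var}\sum_{t\le n}\operatorname{sign}\xi_t\ge c'\omega^2\operatorname{Var}\sum_{t\le n}\xi_t .$$
Hence $ks_n^2\to\infty$ if $\omega\to0$ slowly enough. Then (2) holds, but the estimator is not $\sqrt k$-consistent.

**Example 2 (the bound on $N(v)$ cannot be dropped from $\mathcal S$).** Let $F$ be Pareto and $\pi(x)=1/\log(e+x)$. From the state $x$, a Markov chain stays at $x$ with probability $1-\pi(x)$. Otherwise it is redrawn from the law proportional to $\pi\,dF$. Its stationary law is $F$. The renewal intervals are aperiodic and have all moments, so the chain is rapidly $\alpha$-mixing by renewal coupling [15].

However, $\mathbb P(\max_{t\le n}X_t>v)\le\overline F(v)(1+n\pi(v))$. This tends to 0 for $v=u/2$ and $k=\sqrt{\log n}$. Since $\widehat q_{\tau_n}(p)\le\max_{t\le n}X_t$, the estimator is inconsistent.

**Example 3 (the variance need not converge).** Let $c_j=2^{-j^2}$. Choose an increasing bijection $\vartheta$ of $[0,1]$ with $\vartheta(w)\le w$ such that, on $[c_j/j,\,jc_j]$ for $j\ge2$, it equals $w$ for even $j$ and $w/j$ for odd $j$. With $(U_t)$ i.i.d. uniform, let $X_t$ be the decreasing transform of $W_t=\min(U_t,\vartheta^{-1}(U_{t-1}))$ that has a Pareto law.

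This sequence is 1-dependent and associated, so it meets the assumptions of [5, Theorem 1]. We have
$$\mathbb P(W_0\le w,\,W_1\le w')=\min(w,\vartheta(w'))+O(ww').$$
Along $\omega=c_j$, the ratio $\mathbb E[g(X_0/u)g(X_1/u)]/\omega$ therefore tends to $V(\gamma;p)/2$ for even $j$ and to 0 for odd $j$. If $1-\tau_n$ runs slowly through the $c_j$, then $ks_n^2$ has the two limit points $V(\gamma;p)$ and $2V(\gamma;p)$.

## Appendix A. Auxiliary results

We work under the conditions of Theorem 1 or Theorem 3. Lowering $r$ if necessary, fix $2<r<R\le\min(3,2+\delta)$, with $R<\nu$ if $\nu>2$. Put
$$S_mf=\sum_{t=1}^m\{f(X_t)-\mathbb Ef(X)\},\qquad D_m(f)=m^{1/4}\|f(X)\|_R .$$
Set $\epsilon_m=0$ if the sequence is rapidly $\alpha$-mixing, and $\epsilon_m=\rho(\lceil m^{1/4}\rceil)$ otherwise. The numbers $\varepsilon,\eta>0$ are arbitrarily small. Constants $c,C>0$ may depend on them, but never on $f$, $m$ or $n$.

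**Lemma 1.** *For $m\ge1$, $m'\in\{2m,2m+1\}$ and $f(X)\in L^R$,*
$$\big|\,\|S_{m'}f\|_2-\sqrt2\|S_mf\|_2\big|\le2\epsilon_m\|S_mf\|_2+CD_m(f),\tag{3}$$
$$\|S_{m'}f\|_r\le(2^{1/r}+\eta)\|S_mf\|_r+C\|S_mf\|_2+CD_m(f).\tag{4}$$
*In (3), $2\epsilon_m$ may be replaced by $\eta$. Moreover,*
$$\|S_mf\|_r\le Cm^{1/2+\varepsilon}\|f(X)\|_R.\tag{5}$$

*Proof.* Let $\ell=\lceil m^{1/4}\rceil$ and $T=S_mf$, and let $T'$ be the centered sum over $m+\ell<t\le2m+\ell$. Then $S_{m'}f-T-T'$ has at most $2\ell+1$ terms, so its $L^r$ norm is at most $CD_m(f)$. Since $(1+t)^r\le1+7t$ on $[0,1]$,
$$|T+T'|^r\le|T|^r+|T'|^r+7|T|^{r-1}|T'|+7|T||T'|^{r-1}.$$
Also $\mathbb E|T|^{r-1}\,\mathbb E|T'|\le\|T\|_2^r$. It remains to bound the covariances of $(T,T')$, $(|T|^{r-1},|T'|)$ and $(|T|,|T'|^{r-1})$.

In the $\rho$-mixing case, the first is at most $\rho(\ell)\|T\|_2^2$ in absolute value. Centered conditional expectation across the gap has norm at most $\rho(\ell)$ on $L^2$ and at most 2 on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $2\rho(\ell)^{2/r}$. The other two covariances are thus at most $2\rho(\ell)^{2/r}\|T\|_r^r$.

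In the $\alpha$-mixing case we use Davydov's inequality [8],
$$|\operatorname{Cov}(W,W')|\le C\alpha(\ell)^{1-1/s-1/s'}\|W\|_s\|W'\|_{s'}\qquad(1/s+1/s'<1),$$
together with $\|T\|_R\le2m\|f(X)\|_R$. As $\alpha(\ell)$ decays faster than any power of $m$, the first covariance is at most $CD_m(f)^2$ in absolute value, and the other two are at most $CD_m(f)^r$.

This proves (3), and (4) with the factor $(2+28\epsilon_m^{2/r})^{1/r}$. Since $\epsilon_m\to0$, and $\|S_mf\|_r\le CD_m(f)$ for bounded $m$, the versions with $\eta$ follow.

Now let $m_{j+1}\in\{2m_j,2m_j+1\}$. Iterating (3) and then (4) shows that
$$\|S_{m_0}f\|_r\le K\ \text{ and }\ D_{m_j}(f)\le K2^{j/4}\ \ (j\le J)\quad\Longrightarrow\quad\|S_{m_J}f\|_r\le CK2^{J(1/2+\varepsilon)}.\tag{6}$$
Taking $J=\lfloor\log_2m\rfloor$ and $m_j=\lfloor m2^{j-J}\rfloor$ gives (5). ∎

**Lemma 2.** *Let $v$ be large, $\pi=\overline F(v)$ and $N=\sum_{t=1}^m\mathbb 1_{\{X_t>v\}}$.*

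(i) *If $m\pi\le1$, then $\mathbb EN^s\le Cm\pi$ for $1\le s\le r$.*

(ii) *For all $m$, $\|N-\mathbb EN\|_r\le C(1+m\pi)^{1/2+\varepsilon}$.*

(iii) *For each $\theta\in(1/2,1]$ and all $m$, $\mathbb E|N-\mathbb EN|\le C_\theta(m\pi)^\theta$.*

*Proof.* (i) The block defining $N(v)$ contains at least $1/(4m\pi)$ disjoint blocks of length $m$. Since $x\mapsto x^r$ is superadditive, $\mathbb EN^r\le4m\pi\,\mathbb EN(v)^r$. Finally $N^s\le N^r$, because $N$ is an integer.

(ii) By (i) we may assume $m\pi>1$. Let $J$ be the least integer with $\lfloor m2^{-J}\rfloor\le1/\pi$, so that $2^J\le2m\pi$, and put $m_j=\lfloor m2^{j-J}\rfloor$. Then $D_{m_j}(\mathbb 1_{(v,\infty)})\le(m_j\pi)^{1/4}\le C2^{j/4}$. Apply (i) to $m_0$, and then (6).

(iii) Combine (ii) with $\mathbb E|N-\mathbb EN|\le2m\pi$. ∎

Let $Y=g(X/u)$, $Y_t=g(X_t/u)$ and $a(m)=(U(m)/u)^\kappa$, so that $a_n=a(n)$. We write $S_mY$ for $S_mg(\cdot/u)$, and likewise for functions of $Y$. Note that $\{Y>y\}=\{X>u(1+y^{1/\kappa})\}$, and that $\overline F(u)\sim\omega/b$ by Proposition 1(i). Potter's bounds [9, Proposition B.1.9] give, for large $n$, $y>0$ and $m'\ge m\ge c/\omega$,
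$$\mathbb P(Y>y)\le C\omega(1+y)^{-\nu+\varepsilon},\qquad m\,\mathbb P(Y>ya(m))\le C\max(y^{-\nu-\varepsilon},y^{-\nu+\varepsilon}),\tag{7}$$
$$c\,(m'/m)^{1/\nu-\varepsilon}\le a(m')/a(m)\le C(m'/m)^{1/\nu+\varepsilon}.\tag{8}$$
We shall also use the following facts:

- $m\,\mathbb P(Y>a(m))\le1$, and $m\,\mathbb P(Y>ya(m))\to y^{-\nu}$ if $m\omega\to\infty$.
- $a(m)\asymp1$ if $m\omega\asymp1$, so that $a_n=k^{1/\nu+o(1)}$.
- $n\mathbb E(Y-a_n)_+\le Ca_n$, by (7).

The identity
$$\min(Y,y_2)-\min(Y,y_1)=\int_{y_1}^{y_2}\mathbb 1_{\{Y>y\}}\,dy\tag{9}$$
and Minkowski's inequality reduce moment bounds for sums of the $Y_t$ to Lemma 2. For the lower part of the score, (5) and the left-tail moment condition give
$$\|S_m(\omega h(\cdot/u))\|_r\le C(m\omega)^{1/2+\varepsilon}\omega^{1/2-\varepsilon}.\tag{10}$$

**Lemma 3.** *Suppose that $\sigma_n=k^{\beta+o(1)}$, where $\beta=\max(1/2,1/\nu)$. Let $x\in\mathbb R$, and let $d_n=O(s_n)$ satisfy $\overline G(u(1+d_n))=\omega(1-xs_n+o(s_n))$. Then*
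$$\{\widehat q_{\tau_n}(p)\le u(1+d_n)\}=\{S_n\psi_n/\sigma_n\le x+o_{\mathbb P}(1)\}.$$

*Proof.* As in [6], we invert a monotone estimating function. Write $d=d_n$ and $\psi_{n,d}(z)=\psi_n(z-ud)$. The event on the left is $\{\sum_t\psi_{n,d}(X_t)\le0\}$, and
$$n\mathbb E\psi_{n,d}(X)=n\{\overline G(u(1+d))-\omega\}\,\mathbb E|X/u-1-d|^\kappa=-\sigma_n(x+o(1)).$$
It remains to prove that $S_n(\psi_{n,d}-\psi_n)=o_{\mathbb P}(\sigma_n)$.

Take $\theta\in(\beta,1]$, so that $\theta/\gamma>\kappa$. By Lemma 2(iii) and Potter's bounds, the terms involving $g$ have $L^1$ norm at most
$$Ck^\theta\int_{1/2}^\infty z^{-\theta(1/\gamma-\varepsilon)}|g'(z-d)-g'(z)|\,dz\le Ck^\theta|d|^{\kappa\wedge1}.$$
Indeed, the $L^1$ modulus of continuity of $g'$ on bounded sets is $O(|d|^{\kappa\wedge1})$, and $|g'(z-d)-g'(z)|\le C|d|z^{\kappa-2}$ for $z\ge3$.

Next, $|h(y-d)-h(y)|\le C|d|^{\kappa\wedge1}(1+y_-)^\kappa$. By (5), the terms involving $h$ have $L^1$ norm at most $Ck^{1/2+\varepsilon}|d|^{\kappa\wedge1}$.

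Since $|d|\le k^{\beta-1+o(1)}$ and $\beta<1$, both bounds are $o(\sigma_n)$ once $\theta-\beta$ and $\varepsilon$ are small enough. ∎

## Appendix B. Proofs of the main results

**Proof of Proposition 1.** Let $E_+(v)=\mathbb Eg(X/v)$, $E_-(v)=\mathbb Eh(X/v)$ and $Q=E_+/E_-$, so that $\overline G=Q/(1+Q)$.

(i) By dominated convergence and Potter's bounds, $E_-(v)\to1$ and
$$E_+(v)=\int_1^\infty\overline F(vy)g'(y)\,dy\sim b\,\overline F(v).$$
In particular $\mathbb EY\sim\omega$. When $\nu>2$, the same computation with $g^2$ gives $\mathbb EY^2\sim V(\gamma;p)\omega$.

(ii) Restricting to the event $\{2v<X\le3v\}$ gives
$$\mathbb E(X-v)_+^\kappa-\mathbb E(X-v(1+d))_+^\kappa\ge cd\,v^\kappa\overline F(v)\ge c'd\,\mathbb E(X-v)_+^\kappa.$$
As $\mathbb E(v-X)_+^\kappa$ is nondecreasing, $Q(v(1+d))\le(1-c'd)Q(v)$. The claim follows because $Q\le1$ eventually.

(iii) Since $Q\to0$, it suffices to prove that $Q(u(1+d_n))/Q(u)=1-d_n/\gamma+o(s_n)$.

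If $\kappa\ge1$, the functions $\mathbb E(X-v)_+^\kappa$ and $\mathbb E(v-X)_+^\kappa$ are convex. They are regularly varying with indices $\kappa-1/\gamma$ and $\kappa$. The monotone density theorem gives $v(\log Q)'(v)\to-1/\gamma$, which is enough.

Let $\kappa<1$. Uniformly in $y\ge1/2$,
$$\overline F(uy(1+d_n))=\overline F(uy)\{1-d_n/\gamma+y^\varepsilon o(s_n)\}.\tag{11}$$
Under $\mathcal H_1(\gamma)$ this follows by taking logarithms. Under $\mathcal C_2(\gamma,\varrho,A)$, the defining limit is locally uniform [9, Appendix B.2] and vanishes at $x=1$. The error in (11) is therefore $O(d_n^2)+o(|A(1/\overline F(uy))|)$, and $|A(1/\overline F(uy))|\le Cy^\varepsilon s_n$ by Potter's bounds.

Integrating (11) against $g'$ gives $E_+(u(1+d_n))=E_+(u)(1-d_n/\gamma+o(s_n))$. With $h_1(y)=h(\min(y,1/2))$, we have
$$E_-(v)=\mathbb Eh_1(X/v)+\int_{1/2}^1\overline F(vy)h'(y)\,dy.$$
When $v$ moves from $u$ to $u(1+d_n)$, the integral changes by $O(s_n\overline F(u))$, by (11). The first term changes by $O(s_nu^{-\kappa}\mathbb E|X|^\kappa)$, because $|h_1(y/(1+d))-h_1(y)|\le C|d||y|^\kappa$. Both changes are $o(s_n)$. ∎

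**Proof of Proposition 2.** Write $\pi=\overline F(v)$ and $I_t=\mathbb 1_{\{X_t>v\}}$.

(i) Choose $\ell$ with $\phi(\ell)\le1/4$, and let $N$ count the exceedances among the first $\lfloor1/(4\pi)\rfloor$ observations. If $N\ge j+\ell$, an exceedance occurs at least $\ell$ steps after the $j$th one. Conditioning on the time of the $j$th exceedance gives
$$\mathbb P(N\ge j+\ell)\le(\phi(\ell)+1/4)\,\mathbb P(N\ge j)\le\tfrac12\mathbb P(N\ge j).$$
So all moments of $N$ are bounded uniformly in $v$. The same holds for $N(v)$, whose block is covered by seven such blocks when $v$ is large. The probability in $\mathcal A$ is at most $\phi(m)+\varepsilon$.

(ii) Shao's inequality [20, Theorem 1.1] states that, for $r\ge2$ and with sums over $0\le j\le\log_2m$,
$$\mathbb E|S_mf|^r\le Cm^{r/2}e^{C\sum\rho(2^j)}\|f(X)\|_2^r+Cm\,e^{C\sum\rho(2^j)^{2/r}}\|f(X)\|_r^r .$$
Taking $r=2/\theta$, $f=\mathbb 1_{(v,\infty)}$ and $m=\lfloor1/\pi\rfloor$ gives $\mathcal S$.

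Now let $j\ge1$ with $2^{j+1}\pi\le1$. Let $N_1$ and $N_2$ count the exceedances in $(-2^{j-1},0]$ and in $(2^{j-1},2^{j+1})$. By Lemma 2(i),
$$2^{j-1}\sum_{2^j\le t<2^{j+1}}\mathbb EI_0I_t\le\mathbb EN_1N_2\le C(2^j\pi)^2+C\rho(2^{j-1})2^j\pi .$$
Summing over $j$ bounds the probability in $\mathcal A$ by $C\varepsilon+C\sum_{2^j\ge m/4}\rho(2^j)$.

(iii) Condition $\mathcal A$ follows from a union bound. With $m=\lfloor1/\pi\rfloor$ and $c_0=1$,
$$\mathbb EN(v)^3\le6m\sum_{0\le i,j<m}\mathbb EI_0I_iI_{i+j}.$$
Let $d=\max(i,j)$. If $d\le\sqrt m$, the summand is at most $\pi(c_d+C\pi)$. If $d>\sqrt m$, it is at most $\pi^2(c_{i\wedge j}+C\pi)+\alpha(\lceil\sqrt m\rceil)$. Each range contributes $O(\pi)$ to the sum, so $\mathbb EN(v)^3$ is bounded. ∎

**Proof of Theorem 1.** We first show that $\sigma_n=k^{1/2+o(1)}$ and that $S_n\psi_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.

*Step 1: a recursion over block lengths.* Fix a small $\varepsilon_0>0$. Let $J$ be the least integer with $k2^{-J}\le\varepsilon_0$, and put $m_j=\lfloor n2^{j-J}\rfloor$ for $0\le j\le J$. For large $n$,
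$$2^J\asymp k,\qquad \varepsilon_0/3\le m_0\omega\le\varepsilon_0,\qquad m_0\overline F(u)\le1,$$
and $m_0\to\infty$. Choose $\eta$ so small that $\lambda:=\sqrt2-\eta>\mu:=2^{1/r}+\eta$. Define
$$(f_j,e_j)=\begin{cases}(\psi_n,\ \lambda^j)&\text{if }\nu>2,\\ \big(\min(\psi_n,\tau_na(m_j)),\ a(m_j)\big)&\text{if }\nu=2,\end{cases}$$
and set $x_j=\|S_{m_j}f_j\|_2$ and $y_j=\|S_{m_j}f_j\|_r$. Thus $\sigma_n=x_J$. In both cases, by (8) when $\nu=2$,
$$e_0\asymp1,\qquad e_j\le C(\sqrt2+\eta)^j,\qquad e_i\le C\lambda^{i-j}e_j\quad(i\le j).$$

We need three estimates.

First, $D_{m_j}(f_j)=o(e_j)$ uniformly in $j$. If $\nu>2$, then (7) gives $\|\psi_n(X)\|_R\le C\omega^{1/R}$, so that
$$D_{m_j}(\psi_n)\le C2^{j/4}\omega^{1/12}.\tag{12}$$
If $\nu=2$, then (7) gives $\|f_j(X)\|_R\le Ce_jm_j^{-1/R}+C\omega$, so that $D_{m_j}(f_j)\le C(m_0^{-1/12}+\omega^{3/4})e_j$.

Second, $\|S_{m_{j+1}}(f_{j+1}-f_j)\|_r\le Ce_j$. This is trivial if $\nu>2$. If $\nu=2$, it follows from (8), (9) and Lemma 2(ii), since $m_{j+1}\mathbb P(Y>a(m_j))\le3$.

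Third, $y_0\le C$. The lower part of the score is negligible by (10). By (9) and Lemma 2(i), the upper part has norm at most $C\int(m_0\mathbb P(Y>y))^{1/r}dy$. The integral is over $(0,\infty)$ if $\nu>2$ and over $(0,a(m_0))$ if $\nu=2$, and it is bounded in both cases by (7).

Lemma 1 now yields
$$|x_{j+1}-\sqrt2\,x_j|\le\eta x_j+Ce_j,\qquad y_{j+1}\le\mu y_j+Cx_j+Ce_j.$$
Read forwards, the first inequality gives $x_J\le C(J+1)(\sqrt2+\eta)^J$. Since $\eta$ is arbitrary, $\sigma_n\le k^{1/2+o(1)}$. Read backwards, it gives $x_i\le\lambda^{i-j}\{x_j+C(j-i)e_j\}$ for $i\le j$. Inserting this in the second inequality, and using $\mu<\lambda$, we obtain
$$y_j\le\mu^jy_0+C\sum_{i<j}\mu^{j-1-i}(x_i+e_i)\le C(x_j+e_j).\tag{13}$$

*Step 2: the variance is large when $\nu>2$.* The $Y_t$ are nonnegative, so, whatever their dependence,
$$\|S_{m_0}Y\|_2^2\ge m_0\mathbb EY^2-(m_0\mathbb EY)^2=m_0\omega\{V(\gamma;p)-m_0\omega+o(1)\}.\tag{14}$$
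If $\varepsilon_0<V(\gamma;p)/2$, then (10) and (14) give $x_0\ge c>0$. By (3) and (12), $x_{j+1}\ge\lambda x_j-C2^{j/4}\omega^{1/12}$. As $\lambda>2^{1/4}$, it follows that, uniformly in $j$,
$$x_j\ge\lambda^j(x_0-o(1))\ge ce_j.\tag{15}$$
Since $\eta$ is arbitrary, $\sigma_n\ge k^{1/2+o(1)}$.

*Step 3: the variance is large when $\nu=2$.* We claim that $\sigma_n/a_n\to\infty$. This again implies $\sigma_n\ge k^{1/2+o(1)}$.

Fix $L=2^i$, and let $f=f_J$, $m=m_{J-i}$ and $a=a(m)$. Then $a_n/a\to\sqrt L$. Below, $C$ does not depend on $L$. Write
$$S_mf=W+\tau_n(H-\mathbb EH),\qquad W=S_mf_{J-i},\qquad H=\sum_{t=1}^m(\min(Y_t,a_n)-a)_+ .$$
Let $r'=r/(r-1)<2$. By (7), (9) and Lemma 2(i),
$$\mathbb EH\le\|H\|_{r'}\le Ca\int_1^\infty z^{-(2-\varepsilon)/r'}dz\le Ca.$$
Hölder's inequality and (13) then give $|\mathbb EWH|\le Ca(\|W\|_2+a)$. On the other hand, the terms of $H$ are nonnegative, so
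$$\mathbb EH^2\ge a^2\int_1^{a_n/a}2(z-1)\,m\,\mathbb P(Y>az)\,dz=a^2\{\log L-2+2L^{-1/2}+o(1)\}.$$
Therefore, for large $n$,
$$\|S_mf\|_2^2\ge\|W\|_2^2-Ca\|W\|_2+a^2(\log L-C)\ge a^2(\log L-C').$$
Applying (3) $i$ times to the fixed function $f$ gives, for fixed $L$,
$$\sigma_n=\sqrt L\,(1+o(1))\|S_mf\|_2+O(D_n(f)).\tag{16}$$
As $D_n(f)=o(a_n)$, we find $\liminf\sigma_n^2/a_n^2\ge\log L-C'$. Letting $L\to\infty$ proves the claim.

*Step 4: asymptotic normality of the score.* Keep the notation $f$, $L$ and $m$, now for any $\nu\ge2$. Relation (16) still holds, and $D_n(f)=o(\sigma_n)$ by Steps 1–3. Hence
$$\|S_mf\|_2/\sigma_n\to L^{-1/2},\qquad\limsup_n\|S_mf\|_r/\sigma_n\le CL^{-1/2},\tag{17}$$
with $C$ independent of $L$. For $\nu>2$, the second statement follows from (13) and (15). For $\nu=2$, it follows from (13), because both $e_{J-i}$ and $\|S_m(f-f_{J-i})\|_r$ are $O(a_n)=o(\sigma_n)$ for fixed $L$, by (9) and Lemma 2(ii).

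Let $T_1,\dots,T_L$ be the centered sums of $f$ over $L$ blocks of length $m$, separated by gaps of length $\lceil n^{1/4}\rceil$. Then $\|S_nf-\sum_lT_l\|_2=O(D_n(f))=o(\sigma_n)$. Since $\alpha(\ell)\to0$, for each real $z$,
$$\mathbb Ee^{\mathrm izS_nf/\sigma_n}=\big(\mathbb Ee^{\mathrm izT_1/\sigma_n}\big)^L+o(1).$$
By (17),
$$\limsup_n\big|\mathbb Ee^{\mathrm izT_1/\sigma_n}-1+z^2/(2L)\big|\le C|z|^rL^{-r/2}.$$
Letting $L\to\infty$ gives $S_nf/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. When $\nu=2$, the truncation can be removed, because $\mathbb E|S_n(\psi_n-f)|\le2n\mathbb E(Y-a_n)_+=o(\sigma_n)$.

*Step 5: conclusion.* Given $x$, define $d_n$ by $\overline G(u(1+d_n))=\omega(1-xs_n)$. Proposition 1(ii) shows that $|d_n|\le C|x|s_n$. The left-hand side of (1) is at most $x$ exactly when $\widehat q_{\tau_n}(p)\le u(1+d_n)$. Lemma 3 and Step 4 then give (1) and the $O_{\mathbb P}(s_n)$ bound. Under $\mathcal R(s_n)$, Proposition 1(iii) allows the choice $d_n=\gamma xs_n$ in Lemma 3, which gives (2). ∎

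**Proof of Theorem 2.** Each of the three assumptions implies $\sum_{j<J}\epsilon_{m_j}\to0$. For the second, use $m_j\ge2^jm_0$ and $m_0\to\infty$. For the third, use $J=O(\log k)$ and $m_0^{1/4}\ge\omega^{-1/5}$.

Put $z_j=2^{-j/2}x_j$. By (3) and (12),
$$|z_{j+1}-z_j|\le2\epsilon_{m_j}z_j+C2^{-j/4}\omega^{1/12}.$$
As $z_0$ is bounded, $z_J=z_0+o(1)$. With $T=\sum_{t\le m_0}Y_t$, and by (10), we get for each fixed small $\varepsilon_0$
$$ks_n^2=\frac{\operatorname{Var}T}{m_0\omega}+o(1)=\frac{\mathbb ET^2}{m_0\omega}-m_0\omega+o(1).$$
By (7), (9) and Lemma 2(i), $\mathbb ET^r\le Cm_0\omega$, with $C$ independent of $\varepsilon_0$. This gives the upper bound. The lower bound follows from (14) by letting $\varepsilon_0\downarrow0$.

For the limit, expand $T^2$ and fix $m\ge1$. The pairs at lag at least $m$ contribute at most $T^2\mathbb 1_\Omega$, where $\Omega$ is the event that the block contains two exceedances of $u$ at such a lag. We have $\mathbb P(\Omega)\le m_0\overline F(u)P_m$, where
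$$P_m=\mathbb P\Big(\max_{m\le t\le m_0}X_t>u\,\Big|\,X_0>u\Big).$$
By Hölder's inequality, $\mathbb E[T^2\mathbb 1_\Omega]\le Cm_0\omega P_m^{1-2/r}$.

For a fixed lag $t$, $\mathbb E[(Y_0Y_t)^{r/2}\mid X_0>u]\le\mathbb EY^r/\overline F(u)\le C$. Uniform integrability then gives $\mathbb EY_0Y_t/\omega\to b^{-1}\mathbb E[g(\Upsilon_0)g(\Upsilon_t)]$. Let $n\to\infty$, then $\varepsilon_0\downarrow0$, then $m\to\infty$, and use $\mathcal A$. The resulting series is finite because $ks_n^2$ is bounded. ∎

**Proof of Theorem 3.** Here $\sigma_n=a_n=k^{1/\nu+o(1)}$. By (10), $S_n\psi_n=\tau_nS_nY+o_{\mathbb P}(a_n)$. By (7), (9) and Lemma 2(ii), and since $\nu<2$,
$$\|S_n\min(Y,a_n)\|_r\le Ca_n\int_0^1z^{-(\nu+\varepsilon)(1/2+\varepsilon)}dz\le Ca_n.$$
Together with $n\mathbb E(Y-a_n)_+\le Ca_n$, this shows that $S_n\psi_n/a_n$ is tight.

For $z\ge1$, let $N$ count the indices $t\le n$ with $Y_t>za_n$. By Lemma 2(i),
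$$\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge c\,\mathbb EN\to cz^{-\nu}.$$
On $\{N>0\}$ we have $S_n(Y-a_n)_+\ge(z-1-C)a_n$. Take $z=2x+1+C$, and apply Markov's inequality to the truncated sum. This gives
$$\liminf_n\mathbb P(S_nY>xa_n)\ge c(2x+1+C)^{-\nu}-Cx^{-r},$$
which is at least $c'x^{-\nu}$ for large $x$, because $r>\nu$.

Along any subsequence on which $S_n\psi_n/a_n\xrightarrow{d}Z$, the argument of Step 5 applies at the continuity points of the law of $Z$. It shows that the left-hand side of (1) converges to $Z$, and that under $\mathcal R(s_n)$ the left-hand side of (2) converges to $\gamma Z$. Every such $Z$ is nondegenerate and not normal. The last assertion follows from the convergence of types theorem. ∎

**Proof of Corollary 1.** The proof of Theorem 1 applies to each subsample, with a common normalization. By Lemma 3, it suffices to show that the $M$ normalized scores are asymptotically independent. As in Step 4, we may truncate each score when $\nu=2$ and delete its last $\lceil n^{1/4}\rceil$ terms, with negligible error. Asymptotic independence then follows from $\alpha(\ell)\to0$. The $M$ normalized estimators thus converge jointly to independent $\mathcal N(0,\gamma^2)$ variables, and the continuous mapping theorem concludes the proof. ∎

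**Proof of Corollary 2.** Write
$$\log\frac{\widehat q^{\,W}_{\tau'_n}(p)}{q_{\tau'_n}(p)}=(\widehat\gamma_n-\gamma)\log t_n+\log\frac{\widehat q_{\tau_n}(p)}{q_{\tau_n}(p)}+\log\frac{t_n^\gamma q_{\tau_n}(p)}{q_{\tau'_n}(p)}.$$
The second term is $O_{\mathbb P}(s_n)$ by Theorem 1, so the last two terms are $o_{\mathbb P}(v_n^{-1}\log t_n)$. The delta method concludes the proof. ∎

## References

[1] Bradley, R.C. (1988). A central limit theorem for stationary $\rho$-mixing sequences with infinite variance. *Ann. Probab.* **16** 313–332.

[2] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

[3] Bradley, R.C. and Jurek, Z.J. (2014). On a central limit theorem for shrunken weakly dependent random variables. arXiv:1410.0214.

[4] Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* **29** 107–115.

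[5] Daouia, A., Girard, S. and Stupfler, G. (2019). Extreme M-quantiles as risk measures: From $L^1$ to $L^p$ optimization. *Bernoulli* **25** 264–309.

[6] Daouia, A., Padoan, S.A. and Stupfler, G. (2024). Extreme expectile estimation for short-tailed data. *J. Econometrics* **241**. arXiv:2210.02056.

[7] Davison, A.C., Padoan, S.A. and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series. *J. Bus. Econom. Statist.* **41** 876–889.

[8] Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

[9] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* New York: Springer.

[10] Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* **9** 617–657.

[11] Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20** 135–141.

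[12] Ibragimov, I.A. and Rozanov, Y.A. (1978). *Gaussian Random Processes.* New York: Springer.

[13] Ibragimov, R. and Müller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28** 453–468.

[14] Jones, M.C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* **20** 149–153.

[15] Lindvall, T. (1979). On coupling of discrete renewal processes. *Z. Wahrsch. Verw. Gebiete* **48** 57–70.

[16] Matsui, M. (2026). Can we further improve the central limit theorem for stationary $\rho$-mixing sequences? arXiv:2609.04638.

[17] Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55** 819–847.

[18] Peligrad, M. (1990). On Ibragimov–Iosifescu conjecture for $\phi$-mixing sequences. *Stochastic Process. Appl.* **35** 293–308.

[20] Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.* **23** 948–965.

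[21] Utev, S.A. (1990). On the central limit theorem for $\varphi$-mixing arrays of random variables. *Theory Probab. Appl.* **35** 131–139.
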